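# Time to Maximum Margin on Separable Data: The Optimal Loss Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the logistic loss and a fixed step size, gradient descent typically needs $\exp(\Omega(1/\epsilon))$ iterations to come within $\epsilon$ of the maximum margin. Nacson et al. (2019) found exponential tails to be optimal within a family of regular tails. We ask: (a) how many iterations are needed if the loss may be any convex function? (b) which property of the data decides the answer? We give one explicit smooth convex loss, a log-normal tail with sparse steep drops, for which $\exp(O(\log^2(1/\epsilon)))$ iterations suffice on almost every separable dataset and for linear networks of every depth. This is optimal. With fewer examples than dimensions, the best possible number of iterations is
$$\exp\Big((1+o(1))\,\frac{L\log^2(1/\epsilon)}{8\log\theta}\Big),$$
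where $L$ is the depth and $\theta$ is the relative margin of the nearest example that is *not* a support vector. If instead the support vectors span the input space, a suitable loss needs only $\mathrm{poly}(1/\epsilon)$ iterations.

## 1 INTRODUCTION

On separable data, gradient descent (GD) on the logistic loss converges in direction to the maximum-margin separator, but the margin gap closes only as $1/\log t$ (Soudry et al., 2018). Nacson et al. (2019) studied whether another loss could do better. They compared a family of super-polynomial tails and concluded that the exponential tail is the fastest. To our knowledge, all faster rates obtained since then change the algorithm, through growing step sizes, momentum, rescaling, or an objective that moves during training.

That comparison relies on a regularity condition on the higher derivatives of the tail, which makes the gap decay evenly. But a learner who wants a large margin needs only one good iterate. We therefore keep the algorithm and the dataset fixed, and ask how early the choice of loss can make such an iterate appear.

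1. *Can a convex loss reach a given margin much sooner than the logistic loss?* Yes. A single loss reaches gap $\exp(-c\sqrt{\log t})$ on almost every dataset, at times $t$ that are known in advance.
2. *Are the good iterates rare?* They need not be. A variant has nearly this rate at all times outside a set of logarithmic density zero.
3. *What is the best possible rate?* In the over-parameterized regime it is $\exp(-(1+o(1))\sqrt{(8/L)\log\theta\,\log t})$. For $L=1$, a lower bound of the same form holds even for losses tailored to the dataset and the time horizon.
4. *What if the support vectors span the input space?* Then the obstruction disappears and a polynomial rate is possible.

## 2 SETUP AND REVIEW OF PREVIOUS RESULTS

Let $x_1,\dots,x_N\in\mathbb R^d$ be linearly separable, with the labels absorbed into the examples and $\|x_n\|\le1$. Define
$$\hat w=\arg\min\{\|w\|^2: x_n^\top w\ge1\ \forall n\},\qquad \gamma=1/\|\hat w\|,\qquad \bar w=\gamma\hat w .$$
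The support vectors are indexed by $S=\{n:x_n^\top\hat w=1\}$, and
$$\theta=\min_{n\notin S}x_n^\top\hat w\in(1,\infty].$$
By the KKT conditions, $\hat w=\sum_{n\in S}\alpha_nx_n$ with $\alpha_n\ge0$. The data are *nondegenerate* if all $\alpha_n$, $n\in S$, can be taken positive. This holds for almost every separable dataset (Soudry et al., 2018, Lemma 12).

**Definition 1 [Admissible loss].** The loss $\ell$ is $C^1$, has $\ell'<0$, tends to $0$ at $+\infty$, and is convex for large arguments. We write
$$p=-\ell'=e^{-f},\qquad T=1/f'\quad\text{(where defined)}.$$

Thus $T(u)$ is the local length scale on which $p$ decays. For the exponential loss, $T\equiv1$.

**Multilayer linear networks.** A network of depth $L\ge1$ has parameters $W=(W_1,\dots,W_L)$, where $W_l\in\mathbb R^{d_{l-1}\times d_l}$, $d_0=d$ and $d_L=1$. Its predictor is $w=W_1\cdots W_L$. We study GD with a fixed step size:
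$$W(t+1)=W(t)-\eta\nabla\mathcal L(W(t)),\qquad \mathcal L(W)=\sum_n\ell(x_n^\top w).$$
The quantities of interest are
$$\operatorname{gap}(t)=\gamma-\min_n\frac{x_n^\top w(t)}{\|w(t)\|},\qquad \tau(\epsilon)=\min\{t:\operatorname{gap}(t)\le\epsilon\},$$
with $\operatorname{gap}=\gamma$ when $w=0$. Let $g(t)=\gamma\bar w^\top w(t)$ be the coefficient of $\hat w$ in $w(t)$. Let $h(t)=\bar Qw(t)$, where $\bar Q$ projects onto the orthogonal complement of the support vectors.

**Definition 2 [Stable run].** A run is stable if $\mathcal L(W(t))\to0$ and $\sum_t\|W(t+1)-W(t)\|^2<\infty$.

**Previous rates.** Nacson et al. (2019) treat tails with $uf'(u)\to\infty$, assuming in general that the iterates and gradients converge in direction. For rates they add their Assumption 2, which requires $|f^{(k+1)}(u)/f'(u)|=O(u^{-k})$ for all $k$. Their analysis gives a gap of order $1/(gf'(g))$ when the support vectors span the data. Under further growth conditions, their Corollary 1 identifies $1/\log t$ as the optimal rate. Appendix A discusses other related work.

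## 3 MAIN RESULTS

Matrix norms are Frobenius norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities that hold for large arguments, up to constants that may depend on the data, the loss and the run.

### 3.1 The margin gap for general tails

We replace the conditions on all higher derivatives by a Lipschitz condition on $T$. For nondegenerate data, eq. (7) below defines a constant $c_0\in(0,\frac12)$ that depends only on the data and on $L$.

**Assumption 1.** The loss is admissible, convex and $C^2$. For large $u$ the function $T$ is $C^1$, and
$$uf'(u)\to\infty,\qquad \limsup_{u\to\infty}|T'(u)|<c_0 .$$

The second condition holds for all nondegenerate datasets and all depths if $T'\to0$. The regular tails of Nacson et al. have this property, since for them $T'=-f''/f'^2=O(1/(uf'))$. Unlike their condition, ours lets $T$ dip almost to zero and then recover.

**Proposition 1.** *Under Assumption 1, a run is stable in each of the following cases.*

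1. *$L=1$, $\mathcal L$ is $\beta$-smooth, $\eta<2/\beta$, and the initialization is arbitrary.*
2. *$L$ is arbitrary, $\mathcal L(W(0))<\mathcal L(0)$, and $\eta\le\eta_0$. Here $\eta_0>0$ can be chosen uniformly over a neighborhood of $W(0)$.*

**Theorem 1.** *Consider a stable run on nondegenerate data, with a loss satisfying Assumption 1. Then $w(t)/\|w(t)\|\to\bar w$. With $g=g(t)$ and $h=h(t)$,*
$$t\asymp\frac{T(g)}{g^{2-2/L}\,p(g)},\tag{1}$$
$$\operatorname{gap}(t)\lesssim\frac{T(g)}{g}+\frac{\|h\|^2}{g^2}.\tag{2}$$
*If also $T'\to0$ and $\sum_{n\in S}x_n$ is not parallel to $\hat w$, then (2) holds with $\asymp$, and $\sum_t\operatorname{gap}(t)/t=\infty$.*

Theorem 1 is proved in Appendix D and Proposition 1 in Appendix H.

**Remark 1.** The last condition on the data holds for almost every dataset with at least two support vectors. For the logistic loss, $T\to1$ and $g\sim\log t$. On such data $\operatorname{gap}(t)\gtrsim1/\log t$ at *all* large times, so choosing the best late iterate does not help.

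### 3.2 Faster rates using irregular tails

For $\sigma>0$ and $|\nu|<\frac12$, define the loss $\ell_{\sigma,\nu}$ by $f(3)=0$ and
$$u f'(u)=\frac{\log u}{\sigma}+\frac{(\log u)^{\nu}}{\sqrt{\sin^2(\pi\sqrt{\log u})+u^{-4}}},\qquad u\ge3.\tag{3}$$
Continue $p=e^{-f}$ to $u<3$ along its tangent line, and set $\ell(u)=\int_u^\infty p$.

The first term in (3) gives the log-normal tail $\exp(-\log^2u/2\sigma)$. The second adds a steep drop at each point $u=e^{k^2}$. The loss is convex, has bounded second derivative, and satisfies Assumption 1 with $T'\to0$ (Lemma 3).

**Theorem 2.** *Consider a stable run with $\ell_{\sigma,\nu}$ on nondegenerate data, and let $\mu=\min\{1/L,(\log\theta)/\sigma\}$.*

1. *If $\nu<0$, then at the times $t_k=\lceil1/p(e^{k^2})\rceil$,*
$$\operatorname{gap}(t_k)\le\exp\Big(-(1-o(1))\,\mu\sqrt{8\sigma\log t_k}\Big).$$
*Moreover,*
$$\log\tau(\epsilon)\le(1+o(1))\frac{\log^2(1/\epsilon)}{8\sigma\mu^2}.$$
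2. *If $\nu>0$, there is a set $E$ with $\sum_{t\in E,\,t\le n}1/t=o(\log n)$ such that, for $t\notin E$,*
$$\operatorname{gap}(t)\le\exp\big(-(\log t)^{1/(2+\nu)-o(1)}\big).$$

The proof is in Appendix E, and the idea is sketched in Appendix B.

**Remark 2.** The one loss $\ell_{1,-1/4}$ gives $\tau(\epsilon)\le\exp(O(\log^2(1/\epsilon)))$ for almost all datasets and all depths. The times $t_k$ do not depend on the data, depth, step size or initialization.

**Remark 3.** The exceptional set $E$ cannot be removed in general, because $\sum_t\operatorname{gap}(t)/t=\infty$ by Theorem 1.

### 3.3 Lower bounds

The next result needs no regularity of the tail beyond convexity.

**Theorem 3.** *Suppose the examples are linearly independent, $N<d$, and $\theta<\infty$. Fix any admissible loss, depth and step size. For almost every initialization the following holds. If the run is stable and $w(t)/\|w(t)\|\to\bar w$, then $\operatorname{gap}(t)>0$ for all $t$, and*
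$$\operatorname{gap}(t)\ge\exp\Big(-(1+o(1))\sqrt{\tfrac8L\log\theta\,\log t}\Big).$$
*For $L=1$ this also holds for the initialization $w(0)=0$.*

The proof is in Appendix F. Taking $\sigma=L\log\theta$ in Theorem 2 gives $\mu=1/L$, and the two bounds meet.

**Corollary 1.** *Every run covered by Theorem 3 satisfies*
$$\liminf_{\epsilon\to0}\frac{\log\tau(\epsilon)}{\log^2(1/\epsilon)}\ge\frac{L}{8\log\theta}.$$
*If the data are also nondegenerate and the loss is $\ell_{L\log\theta,\,-1/4}$, the ratio converges to $L/(8\log\theta)$ for almost every initialization that gives a stable run.*

Theorem 3 fixes the loss and then lets $t$ grow. One might hope to do better with a loss chosen for a given horizon, or with one that approaches the maximum margin only temporarily. For $L=1$, this can change at most the constant in the exponent.

**Theorem 4.** *Let $L=1$ and $w(0)=0$. Suppose some non-support vector is at distance $\xi>0$ from the span of the other examples. Let $\ell$ be any differentiable, convex, nonincreasing function with $\ell'(0)<0$ for which $\mathcal L$ is $\beta$-smooth, and let $\eta\le2/\beta$. Then for every $t\ge1$,*
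$$\operatorname{gap}(t)\ge\frac{\gamma^7\xi^2}{512N^2}\exp\Big(-\sqrt{8\log(8/\gamma^2)\log t}\Big).$$

The right-hand side does not involve the loss. Losses that reach zero, such as the squared hinge, are included. The proof is in Appendix G.

### 3.4 Spanning support vectors

**Theorem 5.** *Suppose the data are nondegenerate and the support vectors span $\mathbb R^d$. For $m\ge4/c_0$, define a loss as in Section 3.2, with (3) replaced by*
$$f'(u)=\frac{m}{\sqrt{\sin^2(\pi u)+\exp(-2e^u)}}.$$
*This loss satisfies Assumption 1, and every stable run has $\tau(\epsilon)\le\epsilon^{-O(m)}$ as $\epsilon\to0$.*

The proof is in Appendix E.

## 4 DISCUSSION

The two terms of (2) behave differently. The first comes from unequal margins among the support vectors and depends only on the current value of $T$. Since $\int (T(u)/u)\,df(u)=\log u$ diverges and $f(g)\approx\log t$, this term cannot be small at all times. A regular tail spreads it evenly over logarithmic time, which explains why $1/\log t$ appears optimal. An irregular tail can concentrate it on a sparse set of times.

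The second term records the past influence of the non-support vectors. The support vectors cannot undo this influence, and it fades only as the norm grows. It is what determines $\tau(\epsilon)$. Whether the support vectors span the space, often assumed for convenience, therefore separates polynomial from quasi-polynomial time. Depth also has a cost: it raises the optimal time to the power $L+o(1)$.

Our upper bounds are asymptotic and are not uniform over datasets. We make no claim about practical training budgets. The optimal time remains open for nonconvex tails, and for generic data with $N>d$ whose support vectors do not span $\mathbb R^d$.

## References

- S. Arora, N. Cohen, E. Hazan (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
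- S. Gunasekar, J. Lee, D. Soudry, N. Srebro (2018). Implicit bias of gradient descent on linear convolutional networks. arXiv:1806.00468.
- Z. Ji, M. Dudík, R. Schapire, M. Telgarsky (2020). Gradient descent follows the regularization path for general losses. arXiv:2006.11226.
- Z. Ji, N. Srebro, M. Telgarsky (2021). Fast margin maximization via dual acceleration. *ICML*.
- Z. Ji, M. Telgarsky (2019). Gradient descent aligns the layers of deep linear networks. arXiv:1810.02032.
- Z. Ji, M. Telgarsky (2020). Directional convergence and alignment in deep learning. arXiv:2006.06657.
- Z. Ji, M. Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. arXiv:1906.04540.
- J. Lizama (2020). Implicitly maximizing margins with the hinge loss. arXiv:2006.14286.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- D. Molitor, D. Needell, R. Ward (2019). Bias of homotopic gradient descent for the hinge loss. arXiv:1907.11746.
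- M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry (2019). Convergence of gradient descent on separable data. arXiv:1803.01905.
- S. Resnick (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.
- S. Rosset, J. Zhu, T. Hastie (2004). Margin maximizing loss functions. *NIPS 16*.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*; arXiv:1710.10345.
- M. Wang, Z. Min, L. Wu (2024). Achieving margin maximization exponentially fast via progressive norm rescaling. arXiv:2311.14387.

# Appendix

## A Additional Related Work

1. **General losses and depth.** Rosset et al. (2004) gave a tail condition under which the regularization path reaches the maximum margin. Ji et al. (2020) showed that, for convex decreasing losses, GD and the regularization path have the same limit direction whenever either has one. Gunasekar et al. (2018) and Ji and Telgarsky (2019, 2020) identified the limit for deep linear networks. These results concern the limit rather than the time needed to approach it.

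2. **Lower bounds.** For the exponential loss, Ji and Telgarsky (2021) and Wang et al. (2024) proved that the direction can converge as slowly as $1/\log t$. The non-parallel condition in Theorem 1 is the one used by Wang et al. Theorems 3 and 4 instead range over all convex tails.

3. **Changing the algorithm.** Normalized steps give $O(1/t)$ (Ji and Telgarsky, 2021), and momentum gives $\tilde O(1/t^2)$ (Ji et al., 2021). Rescaling gives $e^{-\Omega(t)}$ when the support vectors span the data (Wang et al., 2024). Molitor et al. (2019) vary a regularizer during training. The closest use of loss design is by Lizama (2020), who reports a rate $O(N/t)$ for spanning support vectors. That method raises a hinge threshold whenever all examples have passed it, so its objective is not a sum of fixed per-example losses.

4. **Borrowed ideas.** The term $T(g)/g$ and the growth law behind (1) are due to Nacson et al. (2019). They also showed, for regular tails and $L=1$, that $h$ is bounded when $uf'(u)\gtrsim\log^{1+\delta}u$ for some $\delta>0$. Lemmas 1 and 2 adapt the alignment argument of Ji and Telgarsky (2019), which uses the balancedness identity of Arora et al. (2018) and Du et al. (2018). The restoring drift in Appendix D has exponential-loss counterparts in Ji and Telgarsky (2019, 2021) and Wang et al. (2024). The invariant in Appendix H is modeled on the smoothed margin of Lyu and Li (2020). The condition $T'\to0$ is the von Mises condition of extreme value theory (Resnick, 1987).

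## B Tail Design – Proof Sketch

This section is heuristic and is not used in the proofs. Take $L=1$.

When the support vectors have margin $u$, the nearest other example has relative weight $p(\theta u)/p(u)$ in the gradient. By the time $g=G$, it has contributed about $\int^G p(\theta u)/p(u)\,du$ to $h$. A gap of $\delta^2$ requires $\|h\|\lesssim\delta G$, and hence
$$p(\theta u)/p(u)\lesssim\delta G/u\qquad\text{for }\delta G\le u\le G.$$
Multiplying these inequalities over $\log(1/\delta)/\log\theta$ scales gives
$$\log t\approx f(G)\gtrsim\frac{\log^2(1/\delta)}{2\log\theta}.$$
The log-normal tail with $\sigma=\log\theta$ meets all of them with equality, for $\delta\approx1/G$.

For that tail, however, $T(G)/G$ is only $\sigma/\log G$. So we let $T$ descend with a small slope $1/m$ to about $1/G$, and then recover. This adds only $\int du/T\approx m\log G$ to $f$, which is negligible next to $\log^2G$.

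## C Auxiliary Lemmas

We write $\Delta$ for the increment over one step, and
$$u_n=x_n^\top w,\qquad u_{\min}=\min_nu_n,\qquad P=\sum_np(u_n),\qquad z=\sum_np(u_n)x_n .$$
Let $v_l=W_l\cdots W_L$, $v_{L+1}=1$, $v=v_2$, $\mathbf e_{l-1}=v_l/\|v_l\|$ and $\rho=\|W_L\|$. In particular $\mathbf e_0=w/\|w\|$. Then
$$\Delta W_l=\eta\,(W_1\cdots W_{l-1})^\top z\,v_{l+1}^\top,\qquad \gamma P\le\bar w^\top z\le\|z\|\le P.\tag{4}$$
Since $\|\hat w\|^2=\sum_S\alpha_n$, we have $g=\sum_S\alpha_nu_n/\sum_S\alpha_n\ge u_{\min}$. Hence both terms in the following identity are nonnegative:
$$\operatorname{gap}=\frac{g-u_{\min}}{\|w\|}+\frac\gamma2\|\mathbf e_0-\bar w\|^2.\tag{5}$$
Note also that $\|\mathbf e_0-\bar w\|\ge\|h\|/\|w\|$.

**Lemma 1.** *In a stable run with an admissible loss, $\rho\to\infty$ and $W_l=\rho\,\mathbf e_{l-1}\mathbf e_l^\top+O(1)$. Suppose also that $\mathbf e_0\to\bar w$, and put $a=\eta\rho^{2L-2}P$. Then*
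$$\rho\asymp g^{1/L},\qquad\|v\|\asymp g^{1-1/L},\qquad u_n=(x_n^\top\hat w+o(1))g,\qquad a=o(g^{1-1/L}),$$
*and for large $t$,*
$$\Delta w=a\Big[\frac zP+(L-1)\frac{\bar w^\top z}{P}\,\bar w+o(1)\Big],\qquad \frac{\gamma^2a}{2}\le\Delta g\le2La.\tag{6}$$

*Proof.* By (4), the terms linear in $\eta$ cancel in the increment of $W_l^\top W_l-W_{l+1}W_{l+1}^\top$. The quadratic terms are summable by stability, so this matrix stays bounded. Taking traces gives $\|W_l\|^2=\rho^2+O(1)$. Since $\mathcal L\to0$, all $u_n\to\infty$, and therefore $\rho\to\infty$.

We prove the formula for $W_l$ by downward induction. It is exact for $l=L$. Suppose it holds for $l+1$. For unit vectors $y$ we have $\|W_ly\|^2=\|W_{l+1}^\top y\|^2+O(1)$. Hence $\|W_ly\|=O(1)$ for $y\perp\mathbf e_l$, and $\|W_l\mathbf e_l\|=\rho+O(1)$. Since $W_l\mathbf e_l$ is a positive multiple of $\mathbf e_{l-1}$, the formula holds for $l$. It also follows that $\|v_l\|\sim\rho^{L-l+1}$.

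Now assume $\mathbf e_0\to\bar w$. Then $w/g\to\hat w$, which gives the estimates of $\rho$, $\|v\|$ and $u_n$. Put $s=\eta\rho^{L-1}P$. By (4), $\|\Delta W_l\|\lesssim s\asymp\|\Delta W_1\|\to0$. So $a=s\rho^{L-1}=o(g^{1-1/L})$.

Expand the product $w(t+1)$. The terms with exactly one increment sum to
$$\eta\sum_l\|v_{l+1}\|^2(W_1\cdots W_{l-1})(W_1\cdots W_{l-1})^\top z=\eta\rho^{2L-2}\big[z+(L-1)\mathbf e_0\mathbf e_0^\top z+o(P)\big].$$
The terms with more increments are $O(s^2\rho^{L-2})=o(a)$. This proves the formula for $\Delta w$. The bounds on $\Delta g$ follow from it and (4). ∎

**Lemma 2.** *In a stable run with an admissible loss satisfying $uf'(u)\to\infty$, we have $\mathbf e_0\to\bar w$.*

*Proof.* Fix $M\ge1$. For large $u$ and all $y\ge1$ we have $p(yu)\le y^{-M}p(u)$. Also $(y-1)y^{-M}\le1/M$. So for large $t$,
$$\sum_np(u_n)(u_n-u_{\min})\le\frac NM\,u_{\min}\,p(u_{\min})\le\frac NM\,gP .$$
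Let $\Pi=I-\bar w\bar w^\top$. Since $(\bar w^\top z)(\bar w^\top w)\ge gP\ge u_{\min}P$, we get $z^\top\Pi w\le NgP/M$. From $\Delta W_1=\eta zv^\top$,
$$\Delta\|\Pi W_1\|^2\le2\eta\,z^\top\Pi w+\|\Delta W_1\|^2,\qquad \Delta\|W_1^\top\bar w\|^2\ge2\eta\,gP .$$
Summing gives $\|\Pi W_1\|^2\le C_M+(N/M)\|W_1\|^2$. As $M$ is arbitrary, $\|\Pi W_1\|=o(\rho)$. By Lemma 1, $\Pi\mathbf e_0\to0$. The sign is fixed by $g>0$. ∎

## D Proof of Theorem 1

Lemma 2 gives convergence in direction, so all of Lemma 1 applies. Let $R$ be the projection onto $V=\operatorname{span}\{x_n:n\in S\}\cap\hat w^\perp$, and let $r=Rw$. Then $w=g\hat w+r+h$.

For a unit vector $y\in V$, the numbers $x_n^\top y$, $n\in S$, are not all zero, and $\sum_S\alpha_nx_n^\top y=0$. By nondegeneracy and compactness, there is $\kappa\in(0,1]$ such that $\min_Sx_n^\top y\le-\kappa$ for all such $y$. If $V=\{0\}$, take $\kappa=1$. Define
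$$K=\frac4\kappa\log\frac{12N}{\kappa},\qquad c_0=\frac{\kappa}{16L(K+1)}.\tag{7}$$
For $n\in S$ we have $u_n=g+x_n^\top r$. For $n\notin S$ and large $t$ we have $u_n>g$. Therefore
$$\kappa\|r\|\le g-u_{\min}\le\|r\|.\tag{8}$$
From now on, $t$ is large enough that $T$ is $c_0$-Lipschitz on $[u_{\min},\infty)$.

**Step 1: The steps are short.** We have $\ell''=p/T$, so $(\log\ell'')'=-(1+T')f'\le-f'/2$. Hence
$$\ell''\lesssim p^{1/2}.\tag{9}$$
Since $p$ decays faster than any power, $u^2p(u)=u^2\ell''(u)T(u)=o(T(u))$. Using $u_{\min}\sim g$ and (8),
$$a\lesssim g^2p(u_{\min})=o(T(u_{\min}))=o\big(T(g)+\|r\|\big).\tag{10}$$

**Step 2: Eventually $\|r\|\le(K+1)T(g)$.** Put $Y=\|r\|-(K+1)T(g)$ and $q_n=p(u_n)/P$. By (6) and (7),
$$\Delta r=a\Big(R\sum_nq_nx_n+o(1)\Big),\qquad (K+1)|\Delta T(g)|\le\frac{\kappa a}{8}.\tag{11}$$

First suppose $\|r\|\ge KT(g)$. Then $T\le2\|r\|/K$ on $[u_{\min},g]$. For any $n$ with $u_n\ge g-\kappa\|r\|/2$, eq. (8) gives
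$$q_n\le\frac{p(g-\kappa\|r\|/2)}{p(g-\kappa\|r\|)}\le e^{-\kappa K/4}=\frac{\kappa}{12N}.$$
Every other index lies in $S$ and has $x_n^\top r<-\kappa\|r\|/2$. So
$$\sum_nq_n\frac{x_n^\top r}{\|r\|}\le-\frac\kappa2\Big(1-\frac\kappa{12}\Big)+\frac\kappa{12}\le-\frac{3\kappa}8 .$$
By (10), $a=o(\|r\|)$. Therefore
$$\Delta\|r\|\le\frac{r^\top\Delta r}{\|r\|}+\frac{\|\Delta r\|^2}{2\|r\|}\le-\frac{\kappa a}4,$$
and $\Delta Y\le-\kappa a/8$.

Next suppose $\|r\|<KT(g)$. Then $Y<-T(g)$ and $|\Delta Y|\lesssim a=o(T(g))$, so $Y$ is still negative after the step.

Since $g\to\infty$, eq. (6) gives $\sum_ta=\infty$. The two cases together show that $Y$ becomes nonpositive and stays so.

**Step 3: Proof of (1) and (2).** For large $t$,
$$\|\mathbf e_0-\bar w\|^2\le2(\|r\|^2+\|h\|^2)/\|w\|^2.$$
Combining this with (5), (8), Step 2 and $T(g)=o(g)$ gives (2).

By Step 2 and (7), $T\ge T(g)/2$ on $[u_{\min},g]$. So $p(g)\le P\le Ne^{2(K+1)}p(g)$. With (6) and (10), this gives
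$$\Delta g\asymp g^{2-2/L}p(g),\qquad \Delta g=o(T(g)).\tag{12}$$
Let $\Psi(u)=T(u)u^{2/L-2}/p(u)$. Then $(\log\Psi)'=(1+T'+o(1))/T\asymp1/T$. By (12), $T$ and $\Psi$ change by a factor $1+o(1)$ within a step. Hence $\Delta\Psi(g)\asymp\Psi(g)\Delta g/T(g)\asymp1$. Summing gives (1).

**Step 4: The reverse inequality.** Assume $T'\to0$. Let $y=r/T(g)$, so that $\|y\|\le K+1$. For $n\in S$,
$$f(u_n)-f(g)=\int_g^{u_n}\frac{du}{T(u)}=x_n^\top y+o(1).$$
For $n\notin S$ we have $q_n\to0$, because $uf'(u)\to\infty$. Also $\Delta T(g)=o(a)$. So (11) becomes
$$\Delta y=-\omega\big(\nabla\Phi(y)+o(1)\big),\qquad \Phi(y)=\log\sum_{n\in S}e^{-x_n^\top y}\quad(y\in V),$$
where $\omega=a/T(g)\asymp1/t$ by (1) and (12).

The hypothesis on $\sum_Sx_n$ says that $\nabla\Phi(0)\ne0$. Choose $\inf\Phi<c_1<c_2<\Phi(0)$. By convexity, $\|\nabla\Phi\|$ is bounded away from zero on the compact set $\{\|y\|\le K+1,\ \Phi\ge c_1\}$. On this set each step lowers $\Phi$ by at least a constant times $1/t$. Elsewhere each step changes $\Phi$ by $o(1)$. Thus eventually $\Phi(y)\le c_2$, and so $\|r\|\gtrsim T(g)$.

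Now (5) and (8) give the reverse of (2). Finally,
$$\frac{\operatorname{gap}(t)}t\gtrsim\frac{T(g)}g\cdot\frac{\Delta g}{T(g)}\ge\Delta\log g,$$
and the sum of the right-hand side diverges. ∎

## E Proof of Theorems 2 and 5

### E.1 Auxiliary lemma

Write $x=\log u$ and $F(x)=f(e^x)$. Then (3) reads
$$F'=\frac x\sigma+B,\qquad B=x^\nu D^{-1/2},\qquad D=\sin^2(\pi\sqrt x)+e^{-4x},$$
and $T(u)=u/F'(x)$.

**Lemma 3.** *The loss $\ell_{\sigma,\nu}$ satisfies Assumption 1 with $T'\to0$, and $\ell''$ is bounded. For large $u$ we have $u^{-2}\le T(u)\le u$, and*
$$F(x)=\frac{x^2}{2\sigma}+\Theta(x^{2+\nu}).$$

*Proof.* The loss is convex because $F'>0$. Also $uf'(u)=F'(x)\to\infty$. The bounds on $T$ follow from $x/\sigma\le F'\le x/\sigma+x^\nu u^2$.

Since $|D'|\le\pi\sqrt{D/x}+4D$, we have $|B'|\le3B+2x^{-1/2-\nu}B^2$. Hence
$$|T'|=\Big|\frac1{F'}-\frac{F''}{F'^2}\Big|\le\frac4{F'}+\frac1{\sigma F'^2}+2x^{-1/2-\nu}\to0 .$$
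The function $\ell''$ is continuous, is constant for $u\le3$, and tends to zero by (9). So it is bounded.

Finally, $\int_0^{1/2}(s^2+\delta^2)^{-1/2}ds\asymp\log(1/\delta)$ for small $\delta$. Substituting $x=y^2$ gives
$$\int_{k^2}^{(k+1)^2}B\,dx\asymp k^{1+2\nu}\int_k^{k+1}\frac{dy}{\sqrt{\sin^2\pi y+e^{-4y^2}}}\asymp k^{3+2\nu}.$$
Summing over $k\le\sqrt x$ proves the formula for $F$. ∎

### E.2 Proof of Theorem 2

Put $x(t)=\log g(t)$. By (1) and Lemma 3,
$$\log t=F(x(t))+O(x(t)).\tag{13}$$

**Step 1: The non-support vectors.** Fix $1<\theta'<\theta$. For large $t$, every $n\notin S$ has $u_n\ge\theta'g$, so $\|\bar Qz\|\le Np(\theta'g)$. Since $F'(x)\ge x/\sigma$, we have $p(\theta'g)/p(g)\le g^{-(\log\theta')/\sigma}$. By (4) and (12),
$$\|\bar Q\Delta W_1\|\lesssim g^{1-1/L}p(\theta'g)\lesssim g^{1/L-1-(\log\theta')/\sigma}\,\Delta g .$$
As $\Delta g=o(g)$, the sum over steps is comparable to an integral. Thus
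$$\|\bar QW_1\|\lesssim g^{\max\{0,\,1/L-(\log\theta')/\sigma\}}\log g.$$
Using $\|h\|\le\|\bar QW_1\|\|v\|$ and letting $\theta'\uparrow\theta$, we obtain
$$\|h\|^2/g^2\le g^{-2\mu+o(1)}.\tag{14}$$

**Step 2: The case $\nu<0$.** Here $F(x)\sim x^2/2\sigma$, and $\log t_k=F(k^2)+o(1)\sim k^4/2\sigma$. By (13),
$$x(t_k)\sim k^2,\qquad |f(g(t_k))-f(e^{k^2})|=O(k^2).$$
Since $(\log T)'=T'f'$ and $T'\to0$, it follows that
$$\log T(g(t_k))=\log T(e^{k^2})+o(k^2).$$
At $x=k^2$ we have $F'\ge k^{2\nu}e^{2k^2}$. Therefore $T(g)/g\le e^{-2k^2+o(k^2)}$ at time $t_k$. As $\mu\le1$, eqs. (2) and (14) give
$$\operatorname{gap}(t_k)\le e^{-(2\mu-o(1))k^2}.$$
Substituting $k^2\sim\sqrt{2\sigma\log t_k}$ proves the first bound. For the second, the gap is at most $\epsilon$ at some $t_k$ with $k^2\le(1+o(1))\log(1/\epsilon)/2\mu$.

**Step 3: The case $\nu>0$.** For large $k$, let
$$\delta_k=e^{-k^2/\log k},\qquad I_k=\{x:k+\delta_k\le\sqrt x\le k+1-\delta_k\}.$$
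Let $E$ be the set of times with $x(t)\in\bigcup_kI_k$. As in Lemma 3,
$$\int_{I_k}F'\lesssim k^3+k^{1+2\nu}\log(1/\delta_k)=o(k^{3+2\nu}).$$
By (13), the times with $x(t)\in I_k$ contribute $o(k^{3+2\nu})$ to $\sum1/t$. On the other hand, $\log t\asymp k^{4+2\nu}$ whenever $\sqrt{x(t)}\in[k,k+1]$. So $E$ has logarithmic density zero.

If $t\notin E$ and $\sqrt{x(t)}\in[k,k+1]$, then
$$T(g)/g\le\sqrt D\le\pi\delta_k+e^{-2k^2}.$$
By (2) and (14), $\operatorname{gap}(t)\lesssim\delta_k=\exp(-(\log t)^{1/(2+\nu)-o(1)})$. ∎

### E.3 Proof of Theorem 5

Here $T\le\sqrt2/m$ and $|T'|\le(\pi+1/e)/m<c_0$, so Assumption 1 holds. For integers $k\ge3$ we have $T(k)=\exp(-e^k)/m$. The integral estimate in Lemma 3 gives $f(k)=O(me^k)$.

Consider the first time $t$ with $g(t)\ge k$. By (12), $T(g(t))\sim T(k)$ and $f(g(t))=f(k)+o(1)$. Since $h=0$, Theorem 1 gives
$$\operatorname{gap}(t)\le C\exp(-e^k),\qquad \log t=O(me^k).$$
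Take the least $k$ with $C\exp(-e^k)\le\epsilon$. Then $e^k=O(\log(1/\epsilon))$, which proves the claim. ∎

## F Proof of Theorem 3

All of Lemma 1 applies. Let $x_*$ be an example with $x_*^\top\hat w=\theta$, let $u_*=x_*^\top w$, and define
$$\Lambda(t)=\eta\sum_{i<t}p(u_*(i))\,\|v(i)\|.$$

**Step 1: The direction $\mathbf e_1=v/\|v\|$ converges.** Let $b=W_1^\top\bar w$ and $\hat b=b/\|b\|$. By Lemma 1, $\|b\|\sim\rho$ and $\|\hat b-\mathbf e_1\|=O(1/\|b\|)$. By (4), $\Delta b=s\,\mathbf e_1$ with $0<s\to0$. So $\Delta\|b\|\ge s/2$ for large $t$. Writing
$$b+\Delta b=(\|b\|+s)\hat b+s(\mathbf e_1-\hat b)$$
shows that $\|\Delta\hat b\|\lesssim s/\|b\|^2\lesssim-\Delta(1/\|b\|)$. These increments are summable. Hence $\hat b$ converges, and so does $\mathbf e_1$.

**Step 2: $\|h\|\gtrsim(1+\Lambda)\|v\|$.** Since $N<d$, there is a unit vector $y_0$ orthogonal to all examples. By (4), the vector $b_0=W_1^\top y_0$ never changes, and it affects neither the margins nor the other updates. In particular, the sequence $v(t)$ does not depend on $b_0$.

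By Fubini's theorem, for almost every initialization $b_0$ is orthogonal neither to any nonzero $v(t)$ nor to $\lim\mathbf e_1(t)$, when that limit exists. Now $\|h\|\ge|y_0^\top w|=|b_0^\top v|$. So $\|h\|\gtrsim\|v\|$, and (5) shows that the gap is positive at all times. This settles the step if $\Lambda$ is bounded.

Suppose instead that $\Lambda\to\infty$. By linear independence, there is $y$ with $y^\top x_*=1$ that is orthogonal to all other examples. Then $y^\top w=y^\top h$, and
$$\frac{y^\top w(t)}{\|v(t)\|}=y^\top W_1(0)\mathbf e_1(t)+\eta\sum_{i<t}p(u_*(i))\,v(i)^\top\mathbf e_1(t).$$
By Step 1 the right-hand side is $(1+o(1))\Lambda(t)$, as required.

If $L=1$ and $w(0)=0$, then $y^\top w(t)=\Lambda(t)\ge\eta p(0)$ for $t\ge1$, which gives the same conclusions directly.

Fix a large $t$, and put
$$G=g(t),\qquad \lambda=\frac1L\log G-\log(1+\Lambda(t)).$$
By Step 2, Lemma 1 and (5),
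$$\operatorname{gap}(t)\gtrsim e^{-2\lambda}.\tag{15}$$
It remains to bound $\lambda$ from above.

**Step 3: The cost of crossing one level.** Fix $\theta'>\theta$ and $c>1$ with $c^3\theta<\theta'$. From some time $i_0$ on, $g$ is increasing, $u_{\min}\ge g/c$, and $u_*\le c\theta g$.

Let $u_0\ge\max\{1,g(i_0)\}$ be a large constant. For $u\ge u_0$, let $M(u)$ count the steps $i\ge i_0$ with $g(i)\in[cu,c^2u]$. At these steps all margins are at least $u$, and $u_*\le\theta'u$. So $\Delta g\lesssim u^{2-2/L}p(u)$. Since $\Delta g=o(g)$, these increments sum to at least a constant times $u$. Hence
$$M(u)\gtrsim u^{2/L-1}/p(u).\tag{16}$$
If $u\le G/\theta'$, all these steps precede $t$. Then
$$\Lambda(t)\gtrsim M(u)\,p(\theta'u)\,u^{1-1/L}\gtrsim u^{1/L}\,p(\theta'u)/p(u).$$
Taking logarithms, there is a constant $C$ such that
$$f(\theta'u)-f(u)\ge\lambda-\frac1L\log\frac Gu-C\qquad(u_0\le u\le G/\theta').\tag{17}$$

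We also need a crude lower bound on $f$. Given a large $u$, choose $i$ with $g(i)\le u<g(i+1)$. Lemma 1 gives $p(u)\le P(i)=o(u^{1/L-1})$. After enlarging $u_0$,
$$f(u)\ge(1-1/L)\log u\qquad(u\ge u_0).\tag{18}$$

**Step 4: Summing over levels.** By (15), we may assume that $\lambda$ exceeds any fixed constant. Let
$$U_j=G/\theta'^{\,j},\qquad J=\Big\lfloor\frac{L\lambda-\log u_0}{\log\theta'}\Big\rfloor.$$
Then $U_J\ge u_0Ge^{-L\lambda}\ge u_0$. Apply (17) at $U_2,\dots,U_J$ and (18) at $U_J$:
$$f(U_1)\ge\Big(1-\frac1L\Big)(\log G-L\lambda)+\sum_{j=2}^J\Big(\lambda-\frac{j\log\theta'}L-C\Big).$$
The right-hand side equals
$$\Big(1-\frac1L\Big)\log G+\frac{L\lambda^2}{2\log\theta'}-O(\lambda).$$
Since $t\ge M(U_1)$, eq. (16) gives
$$\log t\ge\frac1L\log G+\frac{L\lambda^2}{2\log\theta'}-O(\lambda).$$
Hence $\lambda\le\sqrt{(2/L)\log\theta'\log t}+O(1)$. Insert this in (15) and let $\theta'\downarrow\theta$. ∎

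## G Proof of Theorem 4

Write $w(i)=\sum_n\lambda_n(i)x_n$, where $\lambda_n(i)=\eta\sum_{j<i}p(u_n(j))$ is nonnegative and nondecreasing. Let $s(i)=\sum_n\lambda_n(i)$, so that $\gamma s(i)\le\|w(i)\|\le s(i)$.

Let $x_*$ be the given non-support vector. Fix $t\ge1$ and put $\Lambda=\lambda_*(t)>0$. There is $y$ with $\|y\|=1/\xi$ and $y^\top x_*=1$ that is orthogonal to all other examples, and hence to $\bar w$. Therefore
$$\Lambda=y^\top w(t)\le s(t)\|\mathbf e_0-\bar w\|/\xi.$$
By (5),
$$\operatorname{gap}(t)\ge\frac{\gamma\xi^2}{2}\Big(\frac{\Lambda}{s(t)}\Big)^2.\tag{19}$$

**Step 1: Two bounds on $p$.** Up to time $i$ we have $u_*\le s(i)$. Hence
$$\eta\,i\,p(s(i))\le\Lambda\qquad(i\le t).\tag{20}$$
Since $\mathcal L$ is convex and $\beta$-smooth and $\eta\le2/\beta$, the map $w\mapsto w-\eta\nabla\mathcal L(w)$ is nonexpansive. In particular, step lengths do not increase along any run.

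For $m\ge0$, compare with the run $w'$ started at $m\hat w$. Its first step has length at most $\eta Np(m)$, so $\|w'(i)\|\le m/\gamma+i\eta Np(m)$. Also $\|w(i)-w'(i)\|\le m/\gamma$. Thus $\gamma s(i)\le2m/\gamma+i\eta Np(m)$. Taking $m=\gamma^2s(i)/4$ gives
$$\eta\,i\,N\,p\big(\gamma^2s(i)/4\big)\ge\gamma s(i)/2.\tag{21}$$

**Step 2: Summing over levels.** Let $A=2N\Lambda/\gamma$ and $b=8/\gamma^2$. By (4) and the monotonicity of step lengths,
$$\Delta s\le\|w(1)\|/\gamma\le N\eta p(0)/\gamma\le A/2.$$
Let $J\ge0$ be the least integer with $s(t)<Ab^{J+1}$. Suppose $J\ge1$. For $0\le j\le J$, let $i_j\in[1,t]$ be the first time with $s\ge Ab^j$. For $j<J$,
$$s(i_j)\le2Ab^j\le\gamma^2s(i_{j+1})/4.$$
Applying (21) at $i_{j+1}$ gives $\eta\,i_{j+1}\,p(s(i_j))\ge\Lambda b^{j+1}$. Comparing with (20) at $i_j$ gives $i_{j+1}\ge b^{j+1}i_j$. So $t\ge b^{J^2/2}$, which also holds when $J=0$.

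Consequently $2J\log b\le\sqrt{8\log b\,\log t}$. By (19),
$$\operatorname{gap}(t)\ge\frac{\gamma\xi^2}{2}\cdot\frac{\gamma^2}{4N^2}\,b^{-2J-2}\ge\frac{\gamma^7\xi^2}{512N^2}\,e^{-\sqrt{8\log b\,\log t}}.\qquad∎$$

## H Proof of Proposition 1

**Part 1.** The descent lemma gives $\sum_t\|z(t)\|^2<\infty$. By (4), $P\to0$. Since $p$ is positive and nonincreasing, all margins tend to infinity, and so $\mathcal L\to0$.

**Part 2, Step 1: Bounds on the tail.** For any $M>1$ and large $u$,
$$\ell(u)=u\int_1^\infty p(yu)\,dy\le\frac{up(u)}{M-1}.$$
Also $p\ge e^{-2}p(u)$ on $[u,u+T(u)]$. With (9), this gives $\ell\gtrsim pT=p^2/\ell''\gtrsim p^{3/2}$. So there are $\ell_0,C>0$ such that $\ell(u)\le2\ell_0$ implies
$$up(u)\ge12\,\ell(u),\qquad p(u)+\ell''(u)\le C\ell(u)^{1/3}.$$

**Step 2: An invariant region.** For $A>0$, let
$$\Omega=\{W:\mathcal L\le\ell_0,\ \|W\|^{6L}\mathcal L\le A\},$$
and let $\Omega'$ be the same set with both bounds doubled. On $\Omega'$, the Hessian of $\mathcal L$ has norm at most a constant times $(1+\|W\|^{2L})\mathcal L^{1/3}$. It is therefore bounded by some $H$.

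Let $\eta\le1/H$ and $W\in\Omega$. By homogeneity of the margins,
$$\|W\|\|\nabla\mathcal L\|\ge L\sum_nu_np(u_n)\ge12L\,\mathcal L.\tag{22}$$
Put $W_s=W-s\nabla\mathcal L(W)$ for $0\le s\le\eta$. As long as this segment stays in $\Omega'$, Taylor's theorem gives $\mathcal L(W_s)\le\mathcal L(W)-\frac s2\|\nabla\mathcal L(W)\|^2$. With (22),
$$\log\frac{\mathcal L(W_s)}{\mathcal L(W)}\le-6L\,\frac{s\|\nabla\mathcal L(W)\|}{\|W\|}\le-6L\log\frac{\|W_s\|}{\|W\|}.$$
So $W_s\in\Omega$. Since $\Omega$ lies in the interior of $\Omega'$, by continuity the whole segment stays in $\Omega$.

Thus a run that enters $\Omega$ remains there and has $\sum_t\|\nabla\mathcal L\|^2<\infty$. If its loss did not tend to zero, $\|W\|$ would be bounded, and (22) would keep $\|\nabla\mathcal L\|$ away from zero. So the run is stable.

**Step 3: Entering the region.** We use the following result of Ji and Telgarsky (2019, Section 2.1). Suppose the data are separable, $\ell'$ is continuous and negative, $\ell(-\infty)=\infty$ and $\ell(\infty)=0$. Then gradient flow on a linear network, started at a noncritical point with $\mathcal L(W(0))\le\mathcal L(0)$, drives $\mathcal L$ to zero.

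These hypotheses hold here. Convexity gives $\ell(-\infty)=\infty$. The inequality $\mathcal L(W(0))<\mathcal L(0)$ forces $v(0)\ne0$, so $W(0)$ is noncritical by (4).

Choose a time at which the flow has $\mathcal L<\ell_0$, and choose $A$ larger than the value of $\|W\|^{6L}\mathcal L$ at that time. Since $\mathcal L$ is $C^2$, GD approximates the flow on bounded time intervals as $\eta\to0$, uniformly over nearby initializations. For all small $\eta$, it therefore enters $\Omega$. ∎
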